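# A Square-Root Law for Learning Pertinent Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine that advises a human must learn when to speak, although the human may not listen. Existing guarantees for adherence-aware advice grow with the number of states. In large state spaces, generic reinforcement learning needs order $H^D$ episodes to choose among policies that advise at most $D$ times in $H$ steps. We show that the true order is $H^{D/2}$ whenever the unaided human takes each action with probability bounded away from zero. No model of the dynamics, the human or the adherence level is needed. For small errors and large policy classes, we determine the minimax sample complexity jointly in the horizon, budget, number of actions, noise level, accuracy and class size, up to a factor $C^D$. The optimal learner gives about $\sqrt H$ pieces of random advice per episode and removes their side effects by extrapolation. Knowing the whole environment and the human's policy lowers the exponent only to $(D-1)/2$. A model of the human with relative error $\eta$ replaces $\sqrt H$ by $1+\eta\sqrt H$.

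## 1 Introduction

In assisted driving and clinical decision support, an artificial intelligence (AI) system recommends and a person acts. The person may ignore a recommendation and will tolerate only a few interruptions. Chen, Li, Sun and Wang (2024) capture both features in one Markov decision process (MDP), through an **adherence level** and a **defer** action. They ask whether this structure makes advice easier to learn than a generic reinforcement learning (RL) policy. They save a factor of the horizon when only adherence is unknown, and treat the fully unknown case as generic RL. Their bounds are polynomial in the number of states and do not improve when little advice is wanted.

We answer their question for arbitrarily large state spaces. The machine has a class of candidate policies, each of which advises at most $D$ times. A generic learner evaluates a candidate by reproducing it exactly: it must speak at the right $D$ steps and stay silent at all others. This costs order $H^D$ episodes.

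A noisy human makes the silence unnecessary. About $\sqrt H$ pieces of random advice can hide in the human's own fluctuations, so one episode can test many candidates at once. We prove that this halves the exponent of $H$ and that no learner does better.

### 1.1 Related Work

**Modeling advice.** Adherence-aware MDPs are due to Grand-Clément and Pauphilet (2022), and deferral to a default policy appears in Jacq et al. (2022). We use the combined model and the two learning environments of Chen et al. (2024). Sharper reward-agnostic exploration (Li et al., 2024; Ridel and Cohen, 2026) applies to that model, but its cost still grows with the number of states.

**Agnostic reinforcement learning.** Importance sampling over trajectories goes back to Kearns et al. (1999). Jia et al. (2023) show that the spanning capacity of a policy class is a lower bound on the sample complexity in generic MDPs. With $A$ actions and budget $D$, this capacity can be $(AH/D)^D$ or more. It is the benchmark that we improve. Nie et al. (2021) study when-to-treat policies from observational data.

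**Known response laws.** If the law of the action given the advice is known, likelihood ratios share data between policies, as in bandits with mediator feedback (Papini et al., 2019; Eldowa et al., 2024). Here adherence is an unknown function of states that may never recur, so these ratios are unavailable.

**Techniques.** That $\sqrt H$ perturbations can hide in $H$ noisy symbols is the square-root law of covert communication (Bash et al., 2013). A recent preprint proves such a law for covert control of MDPs (arXiv:2612.48345). Extrapolating a perturbation to zero is used by Cook and Stefanski (1994) and Temme et al. (2017). Cortez et al. (2022) extrapolate in a treatment probability under a low-degree assumption, which we do not need. Our design points and weights are those of Hoel and Levine (1964). The lower bounds borrow non-recurring states from Sekhari et al. (2021) and randomly redrawn experts from Ito (2024); see also Chase et al. (2025).

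We make two contributions.

First, we determine the minimax sample complexity of budgeted advice when nothing is known. Its dependence on the horizon is the square root of that of generic RL.

Second, we determine the horizon dependence under two kinds of prior knowledge: an exactly known environment, and an approximate model of the human.

## 2 Model Setup

Consider an episodic MDP $(\mathcal S,\mathcal A,H,p,r)$ with $A=|\mathcal A|\ge2$. The state space is finite but arbitrarily large, and $p$ includes the initial distribution. Rewards are nonnegative, and the return $R=\sum_h r_h(s_h,a_h)$ is at most $1$. For returns in $[0,H]$, the upper bounds apply with $\epsilon/H$ in place of $\epsilon$.

At step $h$ the machine chooses $x_h\in\mathcal A\cup\{\text{defer}\}$, and the human then takes an action $a_h$. The next state is drawn from $p_h(\cdot|s_h,a_h)$. After a deferral the human follows a policy $\pi^{\mathtt H}$. Advice $x$ is followed with probability $\theta(s,x)$, and the other actions keep their relative probabilities.

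As in the monotonicity analysis of Chen et al., we assume $\theta(s,x)\ge\pi^{\mathtt H}_h(x|s)$. The action law after advice $x$ is then
$$
P_h(a|s,x)=(1-\lambda_h(s,x))\,\pi_h^{\mathtt H}(a|s)+\lambda_h(s,x)\,\mathbb I\{a=x\},\qquad
\lambda_h(s,x)=\frac{\theta(s,x)-\pi^{\mathtt H}_h(x|s)}{1-\pi^{\mathtt H}_h(x|s)}\in[0,1].
$$

**Definition 1.** *For $\alpha\in(0,1/A]$, the human is $\alpha$-noisy if $\pi_h^{\mathtt H}(a|s)\ge\alpha$ for all $h,s,a$.*

A softmax human with bounded scores is an example. Nearly deterministic humans are covered by taking $\alpha$ small.

**Advice policies.** A policy $\pi$ maps each history $(s_1,a_1,\dots,s_h)$ to an element $\pi_h$ of $\mathcal A\cup\{\text{defer}\}$. For a trajectory $\omega=(s_1,a_1,\dots,s_H,a_H)$, let
$$J_\pi(\omega)=\{h:\pi_h\ne\text{defer}\}.$$
The policy has *budget* $D$ if $|J_\pi|\le D$ on every trajectory. We write $\mathbb P_\pi$ for its trajectory law and $V^\pi=\mathbb E_\pi R$ for its value.

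Throughout, $1\le D<H$ and $\epsilon,\delta\in(0,1/2]$. Logarithms are natural. The symbols $C$ and $c$ denote large and small positive universal constants, which may change between occurrences.

## 3 The learning problem

The machine knows $\alpha$ and is given a class $\Pi$ of at most $N$ policies with budget $D$. It interacts for $n$ episodes and observes states, human actions and rewards. It then outputs a policy $\hat\pi$, which is *$\epsilon$-optimal* if $V^{\hat\pi}\ge\max_{\pi\in\Pi}V^\pi-\epsilon$. As in Chen et al., training episodes need not respect the budget, and there are two environments.

$\mathcal E_1$ (partially known): $p$, $r$ and $\pi^{\mathtt H}$ are known, and $\theta$ is unknown.

$\mathcal E_2$ (fully unknown): all four are unknown.

Our algorithms output a member of $\Pi$. Our lower bounds allow any adaptive learner and any randomized output policy. We say that $n$ episodes are *necessary* if, for some state space and class $\Pi$, no learner with fewer episodes succeeds with probability $3/4$ on every instance.

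### 3.1 Main Results

In the informal statements, $A$, $\alpha$ and $D$ are fixed, $\epsilon$ is small, $N$ is large, and powers of $\log(1/\epsilon)$ are suppressed.

**Theorem 1 (Environment $\mathcal E_2$, informal).** The minimax sample complexity is $\tilde\Theta(H^{D/2}\log N/\epsilon^2)$.

The full rate is a geometric mean. A generic learner pays a factor of about $AH/D$ per piece of advice. A learner that knows the human exactly pays at most $1/\alpha$, by reweighting unadvised episodes. When $1/\alpha$ is the smaller of these, a learner that knows only that the human is noisy pays $\sqrt{(AH/D)\cdot(1/\alpha)}$.

**Theorem 2 (Environment $\mathcal E_1$, informal).** For $D\ge2$, the minimax sample complexity is $\tilde\Theta(H^{(D-1)/2}\log N/\epsilon^2)$. For $D=1$, it is bounded independently of $H$.

Complete knowledge of the dynamics, the rewards and the unaided human is therefore worth exactly one piece of advice. Unknown adherence alone accounts for the rest of the exponent.

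**Theorem 3 (Approximate human model, informal).** Given a model of $\pi^{\mathtt H}$ and $\lambda$ with relative error $\eta$, in which $\lambda$ is bounded away from zero, $\tilde O((1+\eta\sqrt H)^D\log N/\epsilon^2)$ episodes suffice in $\mathcal E_2$. This is tight when $\eta\sqrt H$ is large and $\epsilon\le(c\eta)^D$.

Thus a human model with error $H^{-1/2}$ removes the horizon from the bound, however small $\epsilon$ is.

## 4 Algorithms and Analyses

Define
$$
L=1+\frac{\log(1/\epsilon)}D,\qquad
\Gamma=\min\left\{\frac{AH}{D},\ \sqrt{\frac{AH}{\alpha D}}\;L^{3/2}\right\}.
$$
The lower bounds assume
$$
\log N\ge C\big(D\log(AH)+\log(1/\epsilon)\big).\tag{1}
$$
Some such condition is needed, because a small class can be learned by trying each member.

### 4.1 Extrapolation-based algorithm for $\mathcal E_2$

A *probe* is a known family of distributions $q_h(\cdot|s)$ on $\mathcal A$. To *probe at rate $t$* is to give advice drawn from $q$ with probability $t$, independently at each step, and to defer otherwise. Let $P^q_h(a|s)=\sum_xq_h(x|s)P_h(a|s,x)$. The probe has parameters $(\Lambda,\nu)$, with $\nu>0$, if for all $h,s,x$,
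$$
q_h(x|s)\ge\frac1\Lambda,\qquad
\sum_a\frac{\big(P^q_h(a|s)-\pi_h^{\mathtt H}(a|s)\big)^2}{\pi_h^{\mathtt H}(a|s)}\le\nu^2 .
$$

For a policy $\pi$, we weight an episode only on the steps where $\pi$ would speak:
$$
w_\pi=\prod_{h\in J_\pi(\omega)}\frac{\mathbb I\{x_h=\pi_h\}}{t\,q_h(\pi_h|s_h)} .\tag{2}
$$
The weighted return estimates the value of $\pi$ disturbed by extra advice at rate $t$. We want its value at $t=0$, where (2) is undefined. To extrapolate there, set
$$
k=D+\lceil\log(1/\epsilon)\rceil,\qquad
t_+=\min\Big\{1,\frac{\sqrt{k/H}}{20\nu}\Big\},\qquad
t_-=t_+\Big(\frac D{2k}\Big)^2,
$$
and, for $j=0,\dots,k$,
$$
t_j=\frac{t_++t_-}2+\frac{t_+-t_-}2\cos\frac{j\pi}k,\qquad
c_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j},\qquad Z=\sum_j|c_j|.\tag{3}
$$

> **Algorithm 1: Probe and Extrapolate**
>
> 1. Input: $\Pi,D,\epsilon,n$, and a probe with parameters $(\Lambda,\nu)$.
> 2. **Stage 1: Probing.** In each of $n$ episodes, draw $j$ with probability $|c_j|/Z$ and probe at rate $t_j$.
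> 3. **Stage 2: Selection.** Let $\hat V^\pi$ be the average of $Z\operatorname{sgn}(c_j)\,w_\pi R$ over the episodes. Output a maximizer of $\hat V^\pi$ over $\Pi$.

Stage 1 is nonadaptive and uses neither the rewards nor the members of $\Pi$.

**Proposition 1.** *For each $\pi\in\Pi$, let $Y_\pi$ be a function of the trajectory with $|Y_\pi|\le1$, used in place of $R$. If*
$$
n\ge\Big[C\Lambda\big(L^2+\nu\sqrt{H/D}\,L^{3/2}\big)\Big]^D\,\frac{\log(N/\delta)}{\epsilon^2},
$$
*then with probability at least $1-\delta$, $|\hat V^\pi-\mathbb E_\pi Y_\pi|\le\epsilon/4$ for all $\pi\in\Pi$.*

The key step treats the probing rate as a complex variable. The disturbed value is a polynomial whose degree may be $H$. Martingale orthogonality bounds it on a disc of radius $\sqrt{k/H}/\nu$, so near zero it behaves like a polynomial of degree $k$.

**Theorem 1.** *Consider $\mathcal E_2$ with an $\alpha$-noisy human.*

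*(a) An $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from $(C\Gamma)^D\log(N/\delta)/\epsilon^2$ episodes.*

*(b) If $H\ge CD$, $\epsilon\le e^{-12D}$ and (1) holds, then $(c\Gamma)^D\log N/\epsilon^2$ episodes are necessary, even when $p$ and $\pi^{\mathtt H}$ are known.*

Part (a) uses Algorithm 1 with the uniform probe, or ordinary importance sampling when $\Gamma=AH/D$. The bounds agree even in the factor $L^{3/2}$. For $D=1$ and constant confidence, they match up to a universal constant. For $\alpha\le D/(AH)$ we have $\Gamma=AH/D$, so the gain requires noise.

A model of the human lets the machine choose a probe whose effects nearly cancel. Call $(\tilde\pi,\tilde\lambda)$ an *$\eta$-model* if $\tilde\pi$ is a stochastic policy and, entrywise,
$$|\tilde\pi/\pi^{\mathtt H}-1|\le\eta,\qquad|\lambda/\tilde\lambda-1|\le\eta,\qquad\lambda_0\le\tilde\lambda\le1 .$$
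We analyze such models in Section 4.3.

**Penalized advice.** Chen et al. also learn policies for all advice penalties $\beta$ at once, with objective $V^\pi_\beta=V^\pi-\beta\,\mathbb E_\pi|J_\pi|$. The next result does so without dependence on $|\mathcal S|$.

**Corollary 1.** *Let $\Pi$ be any class of $N$ policies, with no budget. Let $\beta_0\in(0,1]$ and suppose $D:=\lceil\log(1/\epsilon)/\beta_0\rceil<H$. Use the number of episodes in Theorem 1(a), with $\epsilon/D$ for $\epsilon$ and $2(D+1)N$ for $N$. With probability at least $1-\delta$, this one data set yields policies $\hat\pi_\beta$ such that*
$$V_\beta^{\hat\pi_\beta}\ge\max_{\pi\in\Pi}V_\beta^\pi-2\epsilon\qquad\text{for all }\beta\in[\beta_0,1].$$

Each $\hat\pi_\beta$ is a member of $\Pi$ silenced after at most $D$ pieces of advice.

### 4.2 Criticalness-based algorithm for $\mathcal E_1$

After the last piece of advice the human acts alone, and in $\mathcal E_1$ the value of doing so is known. Let $Q^{\mathtt H}$ and $V^{\mathtt H}$ be the unaided human's value functions. Define
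$$
d_h(s,a)=Q_h^{\mathtt H}(s,a)-V_h^{\mathtt H}(s),\qquad
v_h=\max_a d_h(s_h,a)^2,\qquad
\kappa_h=\alpha\sum_{h'\le h}v_{h'} .
$$
The number $v_h$ measures how critical step $h$ is. The expected total criticalness of an unaided episode is bounded independently of $H$. We therefore sample the time of the last advice on the clock $\kappa_h$.

For $\pi\in\Pi$, let $\tau$ be the $D$-th element of $J_\pi$, with $\tau=\infty$ if there is none. Let $\pi^-$ follow $\pi$ before $\tau$ and defer from then on. Put
$$
K=\Big\lceil\log\frac{16}{\alpha^D\epsilon}\Big\rceil,\qquad
E_\pi=\{\tau\le H,\ \kappa_\tau\le K,\ v_\tau\ge(\epsilon/16)^2\}.
$$
We use the uniform probe and the design (3) for budget $D-1$. When $D=1$, the design is the single rate $t_0=0$ with $c_0=Z=w_{\pi^-}=1$, and $V^{\pi^-}$ is known.

> **Algorithm 2: Critical-Step Probing**
>
> 1. Estimate every $V^{\pi^-}$ by Algorithm 1.
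> 2. In each of $n$ further episodes, draw $j$ as in Algorithm 1 and an independent $U$ uniform on $(0,K]$. Probe at rate $t_j$ before the first step $h^\circ$ with $\kappa_{h^\circ}\ge U$. At that step give uniform advice, and defer afterwards.
> 3. Estimate $V^\pi-V^{\pi^-}$ by the average of
> $$X_\pi=Z\operatorname{sgn}(c_j)\,w_{\pi^-}\,\mathbb I\{E_\pi,\ h^\circ=\tau,\ x_\tau=\pi_\tau\}\,\frac{AK\,d_\tau(s_\tau,a_\tau)}{\alpha v_\tau}.$$
> 4. Output a policy that maximizes the sum of its two estimates.

**Theorem 2.** *Consider $\mathcal E_1$ with an $\alpha$-noisy human.*

*(a) Algorithm 2 finds an $\epsilon$-optimal policy with probability at least $1-\delta$ from*
$$
\Big(C\sqrt{AH/\alpha}\,L^2\Big)^{D-1}\cdot\frac{CAK}{\alpha}\cdot\frac{\log(N/\delta)}{\epsilon^2}
$$
*episodes.*

*(b) For $D\ge2$, the lower bound of Theorem 1(b) holds with $D-1$ in place of $D$ in its hypotheses and in its bound, including in $L$ and $\Gamma$.*

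### 4.3 Human models and lower bounds

**Theorem 3.** *Consider $\mathcal E_2$ with an $\alpha$-noisy human and a given $\eta$-model, where $\eta,\lambda_0\in(0,1/2]$.*

*(a) Algorithm 1 with the probe $q\propto\tilde\pi/\tilde\lambda$ finds an $\epsilon$-optimal policy with probability at least $1-\delta$ from*
$$
\Big[\frac C{\alpha\lambda_0}\big(L^2+\eta\sqrt{H/D}\,L^{3/2}\big)\Big]^D\frac{\log(N/\delta)}{\epsilon^2}
$$
*episodes.*

*(b) Suppose $A\alpha H\ge D$, $\eta\sqrt{AH/(\alpha D)}\ge C$, $\epsilon\le(c\eta)^D$ and (1) holds. Then $\big(c\eta\sqrt{AH/(\alpha D)}\big)^D\log N/\epsilon^2$ episodes are necessary.*

All our lower bounds use one construction. Hidden signs determine how receptive the human is, and advice that is followed biases these signs. The reward depends on the product of the signs at $D$ secret steps. It is multiplied by a damping factor whose mean becomes small when many other signs are biased. A learner that speaks rarely misses the secret steps, and one that speaks often erases the signal. In $\mathcal E_1$, adherence at the final step plays the role of the unknown reward, which uses up one piece of advice.

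The construction also shows that exceeding the budget during training is necessary for the gain.

**Proposition 2.** *In $\mathcal E_2$, suppose the learner and its output give at most $B$ pieces of advice per episode, where $D\le B\le cAH$. If $\epsilon\le e^{-12D}$ and (1) holds, then $(cAH/B)^D\log N/\epsilon^2$ episodes are necessary, for every $\alpha$.*

**Scope.** With the uniform probe, Algorithm 1 reads states only through the policies in $\Pi$. Theorem 1(a) therefore allows the state to contain the whole past trajectory and information private to the human. It does require that advice affect the future only through the human's action. The results are statistical, and maximizing over $\Pi$ may be computationally hard. For small state spaces and large budgets, tabular methods remain preferable.

## References

- B. Bash, D. Goeckel, D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE JSAC*, 2013.
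- Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- G. Chen, X. Li, C. Sun, H. Wang. Learning to make adherence-aware advice. *ICLR*, 2024. arXiv:2310.00817.
- J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.
- M. Cortez, M. Eichhorn, C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552, 2022.
- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
- J. Grand-Clément, J. Pauphilet. The best decisions are not the best advice: Making adherence-aware recommendations. Preprint, 2022.
- P. Hoel, A. Levine. Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.*, 1964.
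- S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*, 2024.
- A. Jacq, J. Ferret, O. Pietquin, M. Geist. Lazy-MDPs: Towards interpretable reinforcement learning by learning when to act. *AAMAS*, 2022.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- G. Li, Y. Yan, Y. Chen, J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*, 2024.
- X. Nie, E. Brunskill, S. Wager. Learning when-to-treat policies. *JASA*, 2021.
- M. Papini, A. M. Metelli, L. Lupo, M. Restelli. Optimistic policy optimization via multiple importance sampling. *ICML*, 2019.
- O. Ridel, A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
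- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- K. Temme, S. Bravyi, J. Gambetta. Error mitigation for short-depth quantum circuits. *Phys. Rev. Lett.*, 2017.
- *A square-root law for covert control of Markov decision processes.* arXiv:2612.48345.

## A Proofs

Sections A.1 and A.2 treat the two algorithms, and Section A.3 proves the lower bounds. We write $T_k$ for the Chebyshev polynomial of degree $k$.

We use Bernstein's inequality in the following form. If $|X|\le M_1$ and $\mathbb EX^2\le M_2$, then the mean of $C(M_2/\epsilon^2+M_1/\epsilon)\log(2/\delta)$ independent copies of $X$ is within $\epsilon/16$ of $\mathbb EX$ with probability at least $1-\delta$.

### A.1 Supplementary Materials for Algorithm 1

#### A.1.1 Algorithm analysis

Let $\mathbb P_{\pi,t}$ be the trajectory law when the machine follows $\pi$ on $J_\pi$ and probes at rate $t$ elsewhere. Let $\mathbb E_t$ denote expectation under pure probing at rate $t$. Fix a trajectory and sum its probability, weighted by (2), over the advice sequences. A step in $J_\pi$ contributes $P_h(a_h|s_h,\pi_h)$. Any other step contributes $(1-t)\pi^{\mathtt H}_h(a_h|s_h)+tP_h^q(a_h|s_h)$. Hence, for every function $Y$ of the trajectory,
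$$
\mathbb E_t[w_\pi Y]=\mathbb E_{\pi,t}Y,\qquad 0\le w_\pi\le(\Lambda/t)^D.\tag{4}
$$

**Lemma 1.** *If $|Y|\le1$, then $f(t)=\mathbb E_{\pi,t}Y$ is a polynomial with $f(0)=\mathbb E_\pi Y$, and $|f(z)|\le\exp(H\nu^2|z|^2/2)$ for all $z\in\mathbb C$.*

**Lemma 2.** *We have $Z\le3^D$. Every polynomial $f$ obeying the bound in Lemma 1 satisfies $|\sum_jc_jf(t_j)-f(0)|\le\epsilon/16$.*

*Proof of Proposition 1.* Let $X=Z\operatorname{sgn}(c_j)w_\pi Y_\pi$ and $W=(\Lambda/t_-)^D$. By (4) and the two lemmas, $\mathbb EX=\sum_jc_jf(t_j)$ is within $\epsilon/16$ of $\mathbb E_\pi Y_\pi$. Since $\mathbb E_tw_\pi=1$, we have $|X|\le3^DW$ and $\mathbb EX^2\le9^DW$. Also $k/D\le2L$, so
$$
\frac1{t_-}=\max\Big\{4\Big(\frac kD\Big)^2,\ 80\nu\sqrt{\frac HD}\Big(\frac kD\Big)^{3/2}\Big\}\le C\Big(L^2+\nu\sqrt{\frac HD}\,L^{3/2}\Big).\tag{5}
$$
Apply Bernstein's inequality and a union bound over $\Pi$. ∎

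*Proof of Theorem 1(a).* Fix $(h,s)$ and omit it from the notation. With $\bar\lambda=\sum_xq(x)\lambda(x)$, we have $P^q(a)-\pi^{\mathtt H}(a)=q(a)\lambda(a)-\bar\lambda\pi^{\mathtt H}(a)$. Therefore
$$
\sum_a\frac{(P^q(a)-\pi^{\mathtt H}(a))^2}{\pi^{\mathtt H}(a)}=\operatorname{Var}_{a\sim\pi^{\mathtt H}}\Big[\frac{q(a)\lambda(a)}{\pi^{\mathtt H}(a)}\Big].\tag{6}
$$
For uniform $q$ this is at most $1/(A\alpha)$. So the uniform probe has $\Lambda=A$ and $\nu=(A\alpha)^{-1/2}$.

Suppose the second term attains the minimum in $\Gamma$. Since $\sqrt{A/\alpha}\ge A$, we get $L^{3/2}\le\sqrt{H/D}$, and hence $AL^2\le\Gamma$. Proposition 1 gives the claim.

Otherwise, probe uniformly at rate $t=D/(2H)$ and use the exact importance weight
$$\frac{\mathbb I\{x_h=\pi_h\text{ for all }h\}}{(t/A)^{|J_\pi|}(1-t)^{H-|J_\pi|}}.$$
The weighted return is unbiased. The weight has mean one and is at most $(4AH/D)^D$, because $(1-t)^H\ge4^{-tH}=2^{-D}$. Bernstein's inequality again gives accuracy $\epsilon/4$ uniformly over $\Pi$. ∎

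*Proof of Theorem 3(a).* The normalizer $Z_0=\sum_x\tilde\pi(x)/\tilde\lambda(x)$ lies in $[1,1/\lambda_0]$, so $q(x)\ge\alpha\lambda_0/2$. The ratio $q\lambda/\pi^{\mathtt H}=Z_0^{-1}(\tilde\pi/\pi^{\mathtt H})(\lambda/\tilde\lambda)$ is within $3\eta$ of the constant $Z_0^{-1}$. By (6), Proposition 1 applies with $\Lambda=2/(\alpha\lambda_0)$ and $\nu=3\eta$. ∎

*Proof of Corollary 1.* Let $\pi[j]$ be $\pi$ silenced after $j$ pieces of advice. Put $m_j=\mathbb P_\pi(|J_\pi|>j)$ and $M_j=\sum_{i\ge j}m_i$. Coupling the two policies until they differ gives
$$V_\beta^{\pi[j]}-V_\beta^\pi\ge\beta M_j-m_j.$$
Suppose the right side is below $-\epsilon$ for all $0\le j\le D$. Then $\beta M_0+\epsilon<m_0\le1$. Since $M_{j+1}=M_j-m_j$, we also have $\beta M_{j+1}+\epsilon<(1-\beta)(\beta M_j+\epsilon)$. It follows that $\epsilon<(1-\beta)^D\le\epsilon$, a contradiction. So for each $\beta\in[\beta_0,1]$, some $\pi[j]$ with $j\le D$ loses at most $\epsilon$.

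Both estimators in Theorem 1(a) work for any payoff bounded by one. Apply the appropriate one to all the truncated policies, with payoffs $R$ and $|J_{\pi[j]}|/D$. This estimates every $V_\beta^{\pi[j]}$ within $\epsilon/2$, for all $\beta\le1$ at once. Let $\hat\pi_\beta$ maximize the estimate. ∎

#### A.1.2 Proofs of the lemmas

*Proof of Lemma 1.* Set $\xi_h=P^q_h(a_h|s_h)/\pi^{\mathtt H}_h(a_h|s_h)-1$ for $h\notin J_\pi$, and $\xi_h=0$ otherwise. Then
$$f(t)=\mathbb E_\pi\Big[Y\prod_h(1+t\xi_h)\Big].$$
Whether $h\in J_\pi$ is determined before $a_h$ is drawn. Under $\mathbb P_\pi$, given the history up to $s_h$, the variable $\xi_h$ thus has mean zero and second moment at most $\nu^2$. So the conditional mean of $|1+z\xi_h|^2$ is at most $1+|z|^2\nu^2$. Cauchy–Schwarz and iterated conditioning give $|f(z)|^2\le(1+|z|^2\nu^2)^H$. ∎

*Proof of Lemma 2.* The $c_j$ are Lagrange weights, so $\sum_jc_jg(t_j)=g(0)$ whenever $\deg g\le k$. Their signs alternate in $j$. The polynomial $g(t)=T_k\big((2t-t_+-t_-)/(t_+-t_-)\big)$ has $g(t_j)=(-1)^j$. With $\gamma=D/(2k)\le1/2$, it follows that
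$$
Z=|g(0)|=T_k\Big(\frac{1+\gamma^2}{1-\gamma^2}\Big)\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^k\le3^{2\gamma k}=3^D.
$$
Here we used $T_k(y)\le(y+\sqrt{y^2-1})^k$ for $y\ge1$, and the convexity of $\log\frac{1+\gamma}{1-\gamma}$ on $[0,1/2]$.

On the circle of radius $\varrho=\sqrt{k/H}/\nu$ we have $|f|\le e^{k/2}$. By Cauchy's estimate, the $i$-th Taylor coefficient of $f$ has modulus at most $e^{k/2}\varrho^{-i}$. Since $t_+\le\varrho/20$, the remainder after degree $k$ is at most $e^{k/2}20^{-k}/19$ on $[0,t_+]$, and it vanishes at zero. The extrapolation error is therefore at most
$$3^De^{k/2}20^{-k}/19\le4^{-k}/19\le\epsilon/16.\qquad∎$$

### A.2 Supplementary Materials for Algorithm 2

*Proof of Theorem 2(a).*

**The clock is short.** Suppose the machine always defers. The variables $d_h(s_h,a_h)$ are then among the increments of the Doob martingale of $R\in[0,1]$, obtained by revealing states and actions in turn. Given the history up to $s_h$, the expected sum of their squares from step $h$ on is at most $1/4$. Also $\mathbb E[d_h(s_h,a_h)^2\mid s_h]\ge\alpha v_h$. Hence the conditional mean of $\kappa_H-\kappa_{h-1}$ is at most $1/4$.

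Apply Markov's inequality at the first step where the clock exceeds an integer $i\ge0$. The clock goes on to exceed $i+1$ with conditional probability at most $1/4$. Thus $\kappa_H>K$ has probability at most $4^{-K}$. The law $\mathbb P_{\pi^-}$ has density at most $\alpha^{-D}$ with respect to the unaided law, so
$$\mathbb P_{\pi^-}(\kappa_H>K)\le\epsilon/16.$$

**The gain from the last advice.** Let $\bar d=\sum_aP_\tau(a|s_\tau,\pi_\tau)\,d_\tau(s_\tau,a)$. The policies $\pi$ and $\pi^-$ agree before $\tau$, and both defer after it. Therefore
$$V^\pi-V^{\pi^-}=\mathbb E_{\pi^-}\big[\mathbb I\{\tau\le H\}\,\bar d\,\big].$$
Put $Y_\pi=\mathbb I\{E_\pi\}\bar d$. Since $|\bar d|\le\sqrt{v_\tau}\le1$, the mean $\mathbb E_{\pi^-}Y_\pi$ is within $\epsilon/8$ of this gain.

**Moments of the estimator.** Fix $j$ and a history ending at $s_\tau$ on which $E_\pi$ holds. Along it, $h^\circ=\tau$ exactly when $U\in(\kappa_{\tau-1},\kappa_\tau]$, which has probability $\alpha v_\tau/K$. For such $U$, the history and its advice record have the same probability as under pure probing. The advice at $\tau$ equals $\pi_\tau$ with probability $1/A$. Summing over histories as in (4), and writing $W=(A/t_-)^{D-1}$ (with $W=1$ if $D=1$), we obtain
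$$
\mathbb EX_\pi=\sum_jc_j\,\mathbb E_{\pi^-,t_j}Y_\pi,\qquad
\mathbb EX_\pi^2\le\frac{Z^2WAK}\alpha,\qquad
|X_\pi|\le\frac{16ZWAK}{\alpha\epsilon}.
$$
By Lemmas 1 and 2, $\mathbb EX_\pi$ is within $\epsilon/16$ of $\mathbb E_{\pi^-}Y_\pi$. For $D=1$ the two are equal.

For $D\ge2$, (5) with budget $D-1$ gives $A/t_-\le C\sqrt{AH/\alpha}\,L^2$. By Bernstein's inequality, the stated number of episodes estimates every gain within $\epsilon/4$, with probability at least $1-\delta/2$. Proposition 1 does the same for every $V^{\pi^-}$. The maximizer of the sum is then $\epsilon$-optimal. ∎

### A.3 Supplementary Materials for the lower bounds

#### A.3.1 The instances

Fix $\eta\in(0,1]$. In this section, put
$$\mu=\eta\,\frac{1-\alpha}{1+\alpha}\in[\eta/3,1),\qquad K=2A\alpha H,\qquad\Delta=2^{D+5}\epsilon .$$
The actions are $0,\dots,A-1$. The unaided human takes each nonzero action with probability $\alpha$, and action $0$ otherwise.

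**States and policies.** Choose $D$ disjoint blocks of $H_0=\lfloor(H-1)/D\rfloor$ steps within $\{1,\dots,H-1\}$. A *schedule* $\sigma$ consists of one pair $(h,x)$ from each block, with $x\ne0$. There are $M=(H_0(A-1))^D$ schedules, and
$$DH_0(A-1)\ge AH/8.\tag{7}$$

The initial state consists of a uniform label in $\{1,\dots,S_0\}$ and independent uniform schedules $\sigma_1,\dots,\sigma_N$. Later states append the actions taken so far. Policy $\pi^i$ gives advice $x$ at step $h$ for each $(h,x)\in\sigma_i$, and otherwise defers.

**Hidden variables.** Each label carries signs $u_h^x\in\{\pm1\}$, for $h<H$ and $x\ne0$, and a number $U\in[0,1]$. They are part of the instance and are never observed. For $h<H$, set
$$\lambda_h(s,x)=(1+\eta u_h^x)/2\quad(x\ne0),\qquad\lambda_h(s,0)=1/2 .$$
Since the state determines $h$, this defines a time-independent $\theta$.

When $a_h\ne0$, write $z_h=u_h^{a_h}$. Let $I_\sigma$ be the set of steps $h<H$ with $a_h\ne0$ that are not used by $\sigma$. For a function $G$ on finite sign sequences, define
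$$
Y_\sigma=\Delta\mu^{-D}\prod_{(h,x)\in\sigma}\big(\mathbb I\{a_h=x\}\,u_h^x\big)\cdot G\big((z_h)_{h\in I_\sigma}\big).
$$
We will always ensure that
$$\Delta\mu^{-D}\max|G|\le1,\tag{8}$$
so that $|Y_\sigma|\le1$. An instance with index $i\in\{1,\dots,N\}$ assigns to each state at step $H$ the bit $\zeta=\mathbb I\{U\le(1+Y_{\sigma_i})/2\}$.

**The last step.** Rewards before step $H$ are zero. There are two versions.

- For $\mathcal E_2$, let $r_H(s,a)=\zeta(s)$ and $\lambda_H\equiv1/2$. The value of a policy is $\mathbb E\zeta$.
- For $\mathcal E_1$, let $r_H(s,a)=\mathbb I\{a=1\}$, $\lambda_H(s,1)=\zeta(s)$, and $\lambda_H(s,x)=0$ for $x\ne1$. Each $\pi^i$ also advises action $1$ at step $H$, so its budget is $D+1$. Every policy has value at most $\alpha+(1-\alpha)\mathbb E\zeta$, with equality for $\pi^i$. Only $\theta$ depends on the instance.

In both versions, an $\epsilon$-optimal policy on an instance with index $i$ satisfies
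$$\mathbb E_{\hat\pi}\zeta\ge\mathbb E_{\pi^i}\zeta-2\epsilon.\tag{9}$$

**What one episode reveals.** Suppose the hidden variables are independent and uniform. The *view* $\mathcal V$ of an episode consists of its initial state and its advice and actions before step $H$. A *hit* is a pair $(h,x)$ with $h<H$ and $x_h=a_h=x\ne0$.

The likelihood of the view factorizes over the steps, so the $z_h$ are independent given $\mathcal V$. At a hit, the likelihood factor is $\frac{1+\alpha}2(1+\mu z_h)$, so $z_h$ has mean $\mu$. At any other step with $a_h\ne0$, the factor does not involve $z_h$, so $z_h$ has mean zero. Consequently,
$$
y_\sigma(\mathcal V):=\mathbb E[Y_\sigma\mid\mathcal V]=\Delta\,\mathbb I\{\text{all pairs of }\sigma\text{ are hits}\}\;\mathbb E\big[G((z_h)_{h\in I_\sigma})\mid\mathcal V\big].\tag{10}
$$

Call $G$ *admissible* if it has the following three properties:

- $G=0$ on sequences longer than $K$.
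- $|\mathbb EG|\le2$ for independent signs whose means lie in $\{0,\mu\}$.
- $\mathbb EG\ge1/2$ for at most $K$ independent uniform signs.

For such $G$, put $\phi_\sigma=|y_\sigma|/(2\Delta)\in[0,1]$.

#### A.3.2 Proofs of the lower bounds

The first lemma turns a bound on the average signal into a sample complexity bound. The second constructs the damping factor.

**Lemma 3.** *Let $G$ be admissible, assume (1) and (8), and let $1/M\le\rho\le2^{-D-6}$. Suppose that $M^{-1}\sum_\sigma\phi_\sigma(\mathcal V)\le\rho$ for every view that the learner or its output can generate. For large enough $S_0$, in either version, success with probability $3/4$ on all instances requires*
$$n\ge\frac{\log N}{2^{2D+16}\,\epsilon^2\rho}.$$

**Lemma 4.** *Let $\ell\ge1$ be an integer with $\ell D\le K$, and put $m_0=\sqrt{DK}/(\mu\ell^{3/2})$. There is an admissible $G$ with $|G|\le e^{6\ell D}$ such that*
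$$|\mathbb EG|\le2\min\{1,m_0/m\}^D\tag{11}$$
*whenever the signs are independent, $m$ of them have mean $\mu$, and the rest have mean zero.*

Suppose $G$ satisfies (11) for some $m_0$. A view with fewer than $D$ hits has $\phi_\sigma=0$ for all $\sigma$. If it has $m+D$ hits, then by the AM–GM inequality at most $((m+D)/D)^D$ schedules consist entirely of hits. For each of them, $I_\sigma$ contains $m$ hits. By (7), (10) and (11),
$$
\frac1M\sum_\sigma\phi_\sigma(\mathcal V)\le\Big(\frac{8(m+D)\min\{1,m_0/m\}}{AH}\Big)^D\le\Big(\frac{8(m_0+D)}{AH}\Big)^D=:\rho .\tag{12}
$$
By (7), $\rho\ge1/M$.

*Proof of Theorems 1(b) and 2(b).* Take $\eta=1$ and $\ell_0=\lfloor\log(1/\epsilon)/(12D)\rfloor$. The assumption on $\epsilon$ gives $\ell_0\ge\max\{1,L/26\}$.

If $K<D$, let $G$ be the indicator that the length is at most $K$. It is admissible and satisfies (11) with $m_0=D$. Otherwise apply Lemma 4 with $\ell=\min\{\ell_0,\lfloor K/D\rfloor\}$. When $\ell=\lfloor K/D\rfloor$, we have $K\le2\ell D$ and so $m_0\le5D$. In every case,
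$$m_0\le5D+C\sqrt{DA\alpha H}\,L^{-3/2},$$
and (12) gives $\rho\le(C/\Gamma)^D$. Since $\Gamma\ge\sqrt{H/D}$, the hypothesis $H\ge CD$ ensures $\rho\le2^{-7D}\le2^{-D-6}$. Condition (8) holds because
$$2^{D+5}\epsilon\cdot3^D e^{6\ell_0D}\le192^D\sqrt\epsilon\le1 .$$
Lemma 3 now proves Theorem 1(b). Its $\mathcal E_1$ version gives the same bound for budget $D+1$, which is Theorem 2(b). ∎

*Proof of Theorem 3(b).* In the $\mathcal E_2$ version, $\tilde\pi=\pi^{\mathtt H}$ and $\tilde\lambda\equiv1/2$ form an $\eta$-model of every instance. Apply Lemma 4 with $\ell=1$. Then $D\le m_0\le3\sqrt{DK}/\eta$, so (12) gives
$$\rho^{1/D}\le\frac C\eta\sqrt{\frac{\alpha D}{AH}}.$$
The hypotheses give $\rho\le2^{-D-6}$ and (8). Apply Lemma 3. ∎

*Proof of Proposition 2.* Take $\eta=1$, and let $G$ be the indicator that the length is at most $K$. Then (8) holds. Every view has at most $B$ hits, so the count leading to (12) allows $\rho=(8B/(AH))^D$. This lies in $[1/M,2^{-D-6}]$, and Lemma 3 applies. ∎

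#### A.3.3 Proofs of the lemmas

*Proof of Lemma 3.* Suppose a learner succeeds with $n\le\log N/(64\Delta^2\rho)$, which is the stated threshold.

**Step 1: fresh hidden variables.** Fix $i$ and draw the hidden variables of all labels independently and uniformly. Compare this with the *ideal experiment*, in which they are redrawn in every episode. The training data in the two experiments can be coupled to agree unless a label repeats. That event has probability at most $n^2/S_0$.

Condition on the training data and on the learner's randomness. For $\pi=\hat\pi$ and for $\pi=\pi^i$, the quantity $\mathbb E_\pi\zeta$ is an average over labels of $S_0$ terms in $[0,1]$. All but at most $n$ of these terms belong to unseen labels. Those terms are independent, and their means are the corresponding terms in the ideal experiment. By Hoeffding's inequality, both averages are within $\epsilon/4$ of their ideal values with probability tending to one as $S_0\to\infty$, uniformly over learners.

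In the ideal experiment, $\mathbb E\zeta=(1+\mathbb EY_{\sigma_i})/2$. For large $S_0$, (9) therefore implies that, with probability at least $1/2$ in that experiment,
$$\mathbb E_{\hat\pi}Y_{\sigma_i}\ge\mathbb E_{\pi^i}Y_{\sigma_i}-5\epsilon .$$
We work in the ideal experiment from now on.

Under $\pi^i$, all pairs of $\sigma_i$ are hits with probability at least $2^{-D}$, and there are no other hits. Independently, $|I_{\sigma_i}|\le K$ with probability at least $1/2$, by Markov's inequality. So (10) gives $\mathbb E_{\pi^i}Y_{\sigma_i}\ge2^{-D-2}\Delta=8\epsilon$. With probability at least $1/2$, therefore,
$$\mathbb E_{\hat\pi}\phi_{\sigma_i}\ge\frac{3\epsilon}{2\Delta}=3\cdot2^{-D-6}>2\rho.\tag{13}$$

**Step 2: few policies can be tracked at once.** Reveal $\zeta$ to the learner in each training episode. Its observations at step $H$ then carry no further information about $i$. Regard a run of $\hat\pi$ as episode $n+1$.

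Let $\mathcal F_{e-1}$ contain the learner's randomness and the data before episode $e$. Say that $i$ is *tracked* in episode $e$ if
$$\mathbb E[\phi_{\sigma_i}(\mathcal V_e)\mid\mathcal F_{e-1}]>2\rho,$$
where $\sigma_i$ is the schedule drawn in that episode. The conditional law of $\mathcal V_e$ does not depend on the true index. Hence the tracked set $\mathcal T_e$ is the same function of the past for every index.

Suppose $\mathcal T_e$ is nonempty, and let $\hat m$ be the empirical distribution of $(\sigma_i)_{i\in\mathcal T_e}$. These schedules are independent and uniform given $\mathcal F_{e-1}$. With expectations conditional on $\mathcal F_{e-1}$,
$$
2\rho<\mathbb E\sum_\sigma\hat m(\sigma)\phi_\sigma(\mathcal V_e)\le\rho+\sum_\sigma\mathbb E\Big|\hat m(\sigma)-\frac1M\Big|\le\rho+\sqrt{\frac M{|\mathcal T_e|}} .
$$
Thus $|\mathcal T_e|\le M/\rho^2\le M^3$.

**Step 3: change of measure.** Let $\mathbb P^{(i)}$ be the law of the experiment with index $i$. Let $\mathbb P^{(0)}$ be its law when every $\zeta$ is an independent fair bit. Let $\mathcal B_i$ be the event that $i$ is tracked in some episode $e\le n+1$.

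By (13), $\mathbb P^{(i)}(\mathcal B_i)\ge1/2$ for every $i$. By Step 2, some $i$ has
$$\mathbb P^{(0)}(\mathcal B_i)\le(n+1)M^3/N\le N^{-1/2}.$$
The last inequality uses $n\le M\log N/\epsilon^2$, $M\le(AH)^D$ and (1).

Stop the training data just before the first episode in which this $i$ is tracked. Together with the learner's randomness, the stopped data determine $\mathcal B_i$. The two laws differ only in the bits $\zeta$, and
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+y_{\sigma_i}}2)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le y_{\sigma_i}^2\le4\Delta^2\phi_{\sigma_i}.$$
By the chain rule, the divergence of the stopped data under $\mathbb P^{(i)}$ from their law under $\mathbb P^{(0)}$ is at most $8n\Delta^2\rho\le\frac18\log N$. By data processing applied to $\mathcal B_i$, it is at least $\frac14\log N-\log2$. These bounds contradict each other for $N>256$, which (1) guarantees. ∎

*Proof of Lemma 4.* Put $k=\ell D$ and define the polynomials
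$$
F(x)=\frac{1-T_\ell(2x-1)}{2\ell^2(1-x)},\qquad\Phi(x)=(xF(x))^D=\sum_{j=D}^k\Phi_jx^j .
$$
On $[-1,1]$ we have $|T_\ell|\le1$ and $|T_\ell'|\le\ell^2=T_\ell'(1)$. Hence $F(1)=1$, and
$$0\le F(x)\le\min\{1,\ 1/(\ell^2(1-x))\}\qquad\text{on }[0,1].$$
All roots of $\Phi$ lie in $[0,1]$, so its coefficients alternate in sign. This gives $\sum_j|\Phi_j|=|\Phi(-1)|\le6^k$.

Let $\gamma=\mu/\sqrt{kK}$, so that $m_0=1/(\ell^2\gamma)$. For $x=e^{-\gamma m}$ and $m>0$, we have $x/(1-x)\le1/(\gamma m)$. Therefore
$$\Phi(1)=1,\qquad0\le\Phi(e^{-\gamma m})\le\min\{1,m_0/m\}^D.\tag{14}$$

Set $b_j=(1-e^{-j\gamma})/\mu$, which lies in $[0,\sqrt{k/K}]\subseteq[0,1]$. On sequences of length at most $K$, define
$$
G(z)=\mathbb I\Big\{\sum_hz_h\ge-4\sqrt{kK}\Big\}\sum_{j=D}^k\Phi_j\prod_h(1-b_jz_h),
$$
and let $G=0$ on longer sequences. Where the indicator is one, each product is nonnegative and at most $\exp(-b_j\sum_hz_h)\le e^{4k}$. Thus $|G|\le(6e^4)^k\le e^{6k}$.

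Now take at most $K$ independent signs, of which $m$ have mean $\mu$ and the rest have mean zero. The $j$-th product has mean $(1-b_j\mu)^m=e^{-j\gamma m}$. Without the indicator, $\mathbb EG$ would therefore equal $\Phi(e^{-\gamma m})$.

To bound the effect of the indicator, reweight the law of the signs by the normalized $j$-th product. The signs remain independent. A sign with mean $\mu'\in\{0,\mu\}$ now has mean
$$\frac{\mu'-b_j}{1-\mu'b_j}\ge-b_j,$$
so the sum has mean at least $-\sqrt{kK}$. By Hoeffding's inequality, the indicator fails with probability at most $e^{-9k/2}$ under this law. Since $j\ge D$,
$$
|\mathbb EG-\Phi(e^{-\gamma m})|\le6^ke^{-9k/2}e^{-D\gamma m}\le\big(14^{-\ell}e^{-\gamma m}\big)^D\le\tfrac12\min\{1,m_0/m\}^D .
$$
The last step uses $14^{-\ell}\le1/(2\ell^2)$ and $e^{-\gamma m}\le\min\{1,1/(\gamma m)\}$. Together with (14), this proves (11). For $m=0$ it gives $\mathbb EG\ge1/2$, so $G$ is admissible. ∎
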